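# Quasi-polynomial Complexity of the Semismooth Newton Method for Concave T-monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case number of steps of the full-step semismooth Newton method for complementarity problems with $n$ unknowns. The operator is continuously differentiable, componentwise concave and strongly T-monotone, with condition number at most $\kappa$. Put $\tau=\log_2\log_n\kappa$. We prove that, for a relative error between $1/\kappa$ and $1/2$, this number is $n^{(1+o(1))\tau}$, provided that $\tau\to\infty$ and $\tau=n^{o(1)}$. For $\kappa=2^n$ it is $n^{(1+o(1))\log_2 n}$. The lower bound comes from explicit smooth problems which the primal-dual active set method solves in one iteration. If the Jacobian is symmetric, then $O(n\log\kappa)$ steps suffice.

**Keywords:** complementarity problem; semismooth Newton method; primal-dual active set method; T-monotone operator; lower bound

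**Classification:** AMS(2020) 90C33; 49M15; 65Y20

## 1 Introduction

Complementarity problems describe contact, free boundaries and economic equilibria[1,2], and two of the standard tools for solving them are the semismooth Newton method and the primal-dual active set method. For linear problems the two methods coincide[3]. For an M-matrix they terminate after a number of iterations that is linear in the number $n$ of unknowns[4]; see [5] for the behavior under mesh refinement. Li and Yang[6] extended the linear bound for the active set method to nonlinear strictly T-monotone operators. They also stated, without proof, that the two methods remain equivalent for such operators. This cannot hold step by step, since one method solves a nonlinear system and the other a linear one. The question is how much of the iteration bound carries over to the Newton method.

Some further assumption is needed, because the Newton method can cycle. A natural one is concavity, which holds in the test problem of [6] and is the classical condition for monotone convergence[7]. For a concave function of one variable, the number of steps is logarithmic in the condition number $\kappa$ and in the inverse accuracy $1/\varepsilon$, by an argument of Radzik[8]. One might therefore expect a bound that is polynomial in $n$ and $\log(\kappa/\varepsilon)$. The closest results in several variables concern policy iteration, which is Newton's method for a piecewise affine concave system with M-matrix Jacobians[9]. It has upper bounds that are nearly linear in the discount horizon[10], which plays the role of $\kappa$, and exponential lower bounds[11–13]. Exponential lower bounds are also known for monotone polynomial systems[14]. These works do not impose T-monotonicity, which requires the Jacobians to have positive semidefinite symmetric parts.

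In this paper, we show that for concave, Lipschitz continuous, strongly T-monotone operators the worst case is quasi-polynomial. With $\tau=\log_2\log_n\kappa$, the worst-case number of full Newton steps lies between $n^{\tau-5}\tau^{-2\tau}$ and $n^{\tau+34}\tau^{9\tau}$ whenever $n\ge8$, $5\le\tau\le n$ and $1/\kappa\le\varepsilon\le1/2$ (Theorem 4.2). Thus the bound of [6] does not carry over even if $n$ is replaced by an arbitrary polynomial in $n$ and $\log(\kappa/\varepsilon)$. On the other hand, T-monotonicity excludes exponential behavior as long as $\log(\kappa/\varepsilon)$ is polynomial in $n$. To our knowledge, both bounds are new. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats symmetric Jacobians and shows that neither concavity nor T-monotonicity can be dropped.

## 2 Preliminaries

We write $N=\{1,\dots,n\}$, and use $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors and the operation $x^+=\max\{x,0\}$ are componentwise. A Z-matrix is a square matrix with nonpositive off-diagonal entries. Arithmetic is exact throughout.

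**Definition 2.1** The class $\mathcal F(n,\kappa)$ consists of the continuously differentiable operators $f:\mathbf R^n\to\mathbf R^n$ with concave components for which there are constants $0<\mu\le L\le\kappa\mu$ such that

$$\big(f(v)-f(w),(v-w)^+\big)\ge\mu\|(v-w)^+\|^2,\qquad \|f(v)-f(w)\|\le L\|v-w\|,\qquad\forall\,v,w\in\mathbf R^n. \tag{1}$$

The first condition is strong T-monotonicity. It implies that $f$ is strictly T-monotone, strongly monotone and coercive, so $f$ satisfies the assumptions of [6]. Given $\phi\in\mathbf R^n$, we consider the problem

$$u\ge\phi,\qquad f(u)\ge0,\qquad (u-\phi,f(u))=0. \tag{2}$$

Since $f$ is continuous and strongly monotone, (2) has exactly one solution[2], denoted by $u^*$.

Let $\mathcal M(\mu,L)$ be the set of Z-matrices $J$ with $\|J\|\le L$ and $(Jx,x)\ge\mu\|x\|^2$ for all $x$. This set is closed and convex. Its elements need not be symmetric.

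**Lemma 2.1** Every $J\in\mathcal M(\mu,L)$ satisfies

$$(Jx,x^+)\ge\mu\|x^+\|^2,\qquad\forall\,x\in\mathbf R^n. \tag{3}$$

A continuously differentiable operator $f$ satisfies (1) if and only if $f'(u)\in\mathcal M(\mu,L)$ for all $u$.

**Proof** The vectors $x^+$ and $(-x)^+$ have disjoint supports, so $(J(-x)^+,x^+)\le0$. This gives (3). If all Jacobians lie in $\mathcal M(\mu,L)$, then so does their mean over the segment from $w$ to $v$, and (1) follows.

Conversely, differentiating (1) gives (3) and $\|J\|\le L$ for $J=f'(u)$. Taking $x=e_i-se_j$ with $i\ne j$ and $s\to\infty$ shows that $J_{ij}\le0$. Adding (3) for $x$ and for $-x$ gives $(Jx,x)\ge\mu\|x\|^2$. ∎

## 3 Semismooth Newton method

Fix $c>0$. Problem (2) is equivalent to the system $f(u)-\lambda=0$, $\lambda-\max\{0,\lambda+c(\phi-u)\}=0$. With the slanting function used in [3,6], the Newton method for this system reads as follows.

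**Algorithm 1** (semismooth Newton method)

**Step 1** Choose $u^0,\lambda^0\in\mathbf R^n$ and put $k=0$.

**Step 2** Form the sets

$$\mathcal A_k=\{i\in N:\lambda^k_i+c(\phi-u^k)_i>0\},\qquad\mathcal I_k=N\setminus\mathcal A_k. \tag{4}$$

**Step 3** With $J_k=f'(u^k)$, solve the linear system

$$\lambda^{k+1}=f(u^k)+J_k(u^{k+1}-u^k),\qquad u^{k+1}=\phi\ \text{ on }\mathcal A_k,\qquad\lambda^{k+1}=0\ \text{ on }\mathcal I_k. \tag{5}$$

**Step 4** Increase $k$ by one and go to Step 2.

The principal submatrices of $J_k$ are nonsingular, so (5) has a unique solution. The primal-dual active set method of [6] is obtained when the first equation of (5) is replaced by $\lambda^{k+1}=f(u^{k+1})$.

**Definition 3.1** For $0<\varepsilon<1$, let $K(n,\kappa,\varepsilon)$ be the least integer $K\ge0$ such that Algorithm 1 satisfies

$$\|u^k-u^*\|\le\varepsilon\|\phi-u^*\| \tag{6}$$

for all $k\ge K$, all $f\in\mathcal F(n,\kappa)$ and all choices of $\phi$, $c$, $u^0$ and $\lambda^0$.

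In the rest of this section, $f\in\mathcal F(n,\kappa)$. After a translation we may assume that $\phi=0$. We write $d^k=u^{k+1}-u^k$. Concavity and (5) give

$$f(w)\le\lambda^{k+1}+J_k(w-u^{k+1}),\qquad\forall\,w\in\mathbf R^n. \tag{7}$$

The first lemma adapts the usual monotonicity arguments[3,7].

**Lemma 3.1** For every $k\ge2$,

(i) $0\le u^k\le u^{k+1}\le u^*$ and $\mathcal I_k\subseteq\mathcal I_{k+1}$;

(ii) $u^k=0$ on $\mathcal A_k$, and $f(u^k)\le0$ on $\mathcal I_k$;

(iii) if $\mathcal I_{k+1}=\mathcal I_k$, then $\|u^*-u^k\|\le\kappa\|d^k\|$.

**Proof** Let first $k\ge1$. Then $\lambda^k_iu^k_i=0$ for all $i$, and $f(u^k)\le\lambda^k$ by (7). By (4), we have $u^k\le0$ on $\mathcal A_k$, while $u^k\ge0$ and $f(u^k)\le\lambda^k\le0$ on $\mathcal I_k$. Hence $d^k\ge0$ on $\mathcal A_k$, and $J_kd^k=-f(u^k)\ge0$ on $\mathcal I_k$. Inequality (3) with $x=-d^k$ gives $d^k\ge0$.

It follows that $u^{k+1}\ge0$. As $\lambda^{k+1}=0$ on $\mathcal I_k$, we also get $\mathcal I_k\subseteq\mathcal I_{k+1}$. If $u^k_i>u^*_i$, then $\lambda^k_i=0$ and so $f_i(u^k)\le0\le f_i(u^*)$. Thus (1) gives $u^k\le u^*$. This proves (i) and (ii).

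For (iii), put $x=u^*-u^k$. Since $0\le x\le u^*$, we have $(f(u^*),x)=0$. If $\mathcal I_{k+1}=\mathcal I_k$, then $\lambda^{k+1}\ge0$, that is, $-f(u^k)\le J_kd^k$. Therefore

$$\mu\|x\|^2\le(-f(u^k),x)\le L\|d^k\|\,\|x\|.$$

∎

For $k\ge2$, let $r^k$ equal $-f(u^k)$ on $\mathcal I_k$ and zero on $\mathcal A_k$. For $2\le j\le k$, put

$$v^{j,k}=d^j+\dots+d^k,\qquad W_{j,k}=(r^j,v^{j,k}),\qquad E_k=W_{k,k}=(r^k,d^k).$$

All these quantities are nonnegative, and $W_{j,k}$ is nondecreasing in $k$. The next lemma uses T-monotonicity to compare steps that may be far apart. Its constants do not depend on $\kappa$.

**Lemma 3.2** Let $2\le j\le k$ and $\mathcal I_j=\mathcal I_k$. Then

$$E_k\le4W_{j,k}, \tag{8}$$

$$r^k_i\,(v^{j,k}_i)^2\le4\,d^k_i\,W_{j,k},\qquad\forall\,i\in N, \tag{9}$$

$$(r^k,v^{j,k})\le2\sqrt{n\,W_{j,k}\,E_k}. \tag{10}$$

**Proof** Write $v=v^{j,k}$. Both $v$ and $d^k$ vanish outside $\mathcal I_k$. On $\mathcal I_k$ we have $J_kd^k=r^k$, and (7) with $w=u^j$ gives $J_kv\le r^j$ there. Let $\beta\ge0$ and $x=v-\beta d^k$. By (3),

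$$0\le(J_kx,x^+)\le(r^j-\beta r^k,x^+).$$

Since $x^+\le v$, we obtain

$$\beta\,\big(r^k,(v-\beta d^k)^+\big)\le W_{j,k},\qquad\forall\,\beta\ge0.$$

The choice $\beta=1/2$ gives (8), because $v\ge d^k$. To get (9), keep only the $i$-th term on the left and take $\beta=v_i/(2d^k_i)$; if $d^k_i=0$, let $\beta\to\infty$ instead. Finally, (9) gives $r^k_iv_i\le2(W_{j,k}\,r^k_id^k_i)^{1/2}$. Summing over $i$ and using the Cauchy–Schwarz inequality, we get (10). ∎

Call an index $k\ge2$ *slow* if (6) fails. By Lemma 3.1, the slow indices form an initial segment of $\{2,3,\dots\}$. At most $n$ of them satisfy $\mathcal I_{k+1}\ne\mathcal I_k$. The others form at most $n+1$ maximal intervals, which we call *runs*. The inactive set is constant on each run.

On $\mathcal I_j$ we have $0\le r^j\le f(u^*)-f(u^j)$, so $\|r^j\|\le L\|u^*\|$. Also $E_k=(J_kd^k,d^k)\ge\mu\|d^k\|^2$. Hence Lemma 3.1 gives, for $j\le k$ in a run,

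$$W_{j,k}\le L\|u^*\|^2,\qquad E_k\ge\mu\varepsilon^2\kappa^{-2}\|u^*\|^2>0. \tag{11}$$

**Definition 3.2** Let $Q=[a,b]$ be a finite interval of integers with $a\ge2$ and $\mathcal I_a=\mathcal I_b$, and let $\rho>1$. We say that $Q$ has *spread at most* $\rho$ if there is $\omega>0$ such that

$$W_{a,b}\le\rho\,\omega,\qquad\text{and}\qquad E_k\ge\omega,\quad W_{k,b}\le\rho^2\omega,\quad\forall\,k\in Q. \tag{12}$$

By (11), every finite subinterval of a run has spread at most $\kappa^3/\varepsilon^2$. We show that an interval of small spread is short, and that cutting an interval into a few pieces nearly takes the square root of its spread. Inequalities (8)–(10) are preserved when all $r^k$ are divided by $\omega$, so we take $\omega=1$ in both proofs.

**Lemma 3.3** An interval of spread at most $\rho$ contains at most $2(n\rho)^{5/2}$ indices.

**Proof** Assign each $k\in Q$ to a coordinate $i$ with $r^k_id^k_i\ge1/n$. Multiplying (9), with $j=a$, by $d^k_i$, we find that $d^k_i\ge v^{a,k}_i/(2\sqrt{n\rho})$.

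Let $j$ be the first index assigned to $i$. Every $k$ assigned to $i$ satisfies $v^{a,k}_i\ge d^j_i$, and hence

$$r^j_id^k_i\ge\frac{r^j_id^j_i}{2\sqrt{n\rho}}\ge\frac1{2n\sqrt{n\rho}}.$$

The sum of the left-hand sides over these $k$ is at most $W_{j,b}\le\rho^2$. So at most $2n^{3/2}\rho^{5/2}$ indices are assigned to each coordinate. ∎

**Lemma 3.4** Let $q\ge1$ be an integer. An interval of spread at most $\rho$ can be partitioned into at most $3nq^2$ intervals, each of spread at most $\rho'=6n\,\rho^{1/2+3/(2q)}$.

**Proof** Put $\Lambda=\rho^{1/q}$. For $i\in N$ and $k\in Q$, define

$$h_i(k)=\max_{a\le j\le k}r^j_i\,v^{j,k}_i.$$

This function is nondecreasing in $k$ and takes its values in $[0,\rho^2]$. Divide that range into the cells $[0,1),[1,\Lambda),\dots,[\Lambda^{2q-1},\Lambda^{2q}]$. Each $h_i$ changes its cell at most $2q$ times. Hence $Q$ splits into at most $2nq+1$ intervals on which no $h_i$ changes its cell.

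Let $Q'$ be one of them, and let $k\le l$ belong to $Q'$. If $h_i(k)<1$, then $r^k_iv^{k,l}_i\le h_i(l)<1$. Otherwise, let $j$ attain the maximum that defines $h_i(k)$. Then $r^j_i>0$ and

$$r^j_iv^{j,l}_i\le h_i(l)\le\Lambda h_i(k)=\Lambda r^j_iv^{j,k}_i,$$

so that $v^{k,l}_i\le v^{j,l}_i\le\Lambda v^{a,k}_i$. Summing over $i$, and using (10), $W_{a,k}\le\rho$ and $E_k\ge1$, we get

$$W_{k,l}\le n+\Lambda(r^k,v^{a,k})\le n+2\Lambda\sqrt{n\rho E_k}\le3n\Lambda\sqrt{\rho E_k}. \tag{13}$$

We now subdivide $Q'$. By (8), $1\le E_k\le4\rho$ on $Q$. Cut $[1,4\rho]$ at the points $\Lambda,\dots,\Lambda^{q-1}$. This gives $q$ cells, and the ratio of the endpoints of each is at most $4\Lambda$. The running minimum

$$\gamma(k)=\min\{E_j:j\in Q',\ j\le k\}$$

is nonincreasing. So $Q'$ splits into at most $q$ maximal intervals on which $\gamma$ stays in one cell.

Let $[a',b']$ be such an interval, and let $\omega'\ge1$ be the left endpoint of its cell. Then $E_k\ge\omega'$ on $[a',b']$. Either $a'$ is the first index of $Q'$ or $\gamma$ decreases at $a'$. In both cases $E_{a'}=\gamma(a')\le4\Lambda\omega'$. Now (13) yields

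$$W_{a',b'}\le6n\Lambda^{3/2}\sqrt{\rho\,\omega'}\le\rho'\omega',\qquad W_{k,b'}\le6n\Lambda\rho\le(\rho')^2\omega',\quad\forall\,k\in[a',b'].$$

Thus $[a',b']$ has spread at most $\rho'$. The total number of intervals is at most $(2nq+1)q\le3nq^2$. ∎

**Theorem 3.1** Let $n\ge8$, $\kappa\ge1$ and $0<\varepsilon<1$. If $t\ge1$ is an integer with $\kappa/\varepsilon\le n^{2^t}$, then

$$K(n,\kappa,\varepsilon)\le n^{32}\,(243\,n\,t^2)^t.$$

**Proof** A finite subinterval of a run has spread at most $n^{x_0}$, where $x_0=3\cdot2^t$. Apply Lemma 3.4 with $q=9t$ to this interval, then to each piece, and so on, for $t$ rounds. Since $6n\le n^2$, the pieces obtained in round $s$ have spread at most $n^{x_s}$, where

$$x_s=\theta x_{s-1}+2,\qquad\theta=\frac12\Big(1+\frac1{3t}\Big)\le\frac23.$$

Hence $x_t\le3\exp(1/3)+6<11$. There are at most $(243nt^2)^t$ final pieces, and by Lemma 3.3 each contains at most $2n^{30}$ indices.

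Every run therefore has at most $X=2n^{30}(243nt^2)^t$ indices. Counting all slow indices, we get

$$K(n,\kappa,\varepsilon)\le2+n+(n+1)X\le(n+2)X\le n^{32}(243nt^2)^t.$$

∎

**Remark 3.1** With $q=9$ and $2t$ rounds, the same proof gives $K(n,\kappa,\varepsilon)\le n^{32}(243n)^{2t}$, which is better for very large $t$. We have not tried to optimize the constants.

## 4 The lower bound

We construct an operator for which the Newton iterates run through the states of a counter. Counters in which a large move is postponed by more attractive small moves are due to Friedmann[15] and Fearnley[11], and resetting the lower digits by a change of parity goes back to Klee and Minty[16]. The difficulty here is to achieve T-monotonicity with a condition number small enough to match Theorem 3.1.

Let $n\ge8$ and $1\le t\le n-1$, and let $m$ be the largest odd integer with $mt\le n-1$. Then $(m+2)t\ge n$, so $m+1\ge2n/(3t)$. Divide $N$ into consecutive blocks $B_1,\dots,B_t$ of size $m$, followed by a nonempty block $B_{t+1}$. Let $s(i)$ be the number of the block containing $i$. Put

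$$\delta_s=n^{5(2^{s-1}-1)},\qquad S_s=\delta_{s+1}=n^5\delta_s^2,\qquad\alpha_i=\frac1{n^4\delta_{s(i)}},\qquad w_j=1+\frac1j. \tag{14}$$

For $y\in\mathbf R^n$, let $\pi_s(y)$ be the alternating sum of the coordinates of $y$ in $B_s$, taken in increasing order and starting with a plus sign. Put $\pi_{t+2}=0$. For $i\in B_s$, define

$$g_i(y)=\min\Big\{\,y_i-\pi_{s+1}(y),\quad y_i-1+\pi_{s+1}(y),\quad S_sy_i-w_j(1-y_j)\ \ (1\le j<i)\,\Big\}. \tag{15}$$

We call the affine functions in (15) *pieces*, and those of the third kind *waiting pieces*.

A *state* is a vector $y\in\{0,1\}^n$ in which the ones precede the zeros within each block. If $B_s$ contains $\nu_s$ ones, then $\pi_s(y)\in\{0,1\}$ is the parity of $\nu_s$. We denote this state by $y^k$, where $k=\sum_{s=1}^{t+1}\nu_s(m+1)^{s-1}$. The states are thus $y^0=0,\ y^1,\dots,y^{k^*}=\mathbf 1$, where

$$k^*=(n-mt+1)(m+1)^t-1.$$

**Lemma 4.1** For $0\le k\le k^*$ and $i\in N$, exactly one piece attains the minimum in $g_i(y^k)$. If $k<k^*$, this piece vanishes at $y^{k+1}$. Moreover, $g(y^k)\le0$ and $g(y^{k^*})=0$.

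**Proof** Let $i\in B_s$. At $y^k$, the first two pieces take the values $y^k_i-1$ and $y^k_i$ in some order. Write the smaller one as $y_i-\chi(y)$, where $\chi$ is $\pi_{s+1}$ or $1-\pi_{s+1}$, and $\chi(y^k)=1$. In particular, $g_i(y^k)\le0$. If $k=k^*$, this piece is zero and all the others are positive.

Let $k<k^*$, and let $p$ be the first zero coordinate of $y^k$. The state $y^{k+1}$ is obtained by setting coordinate $p$ to one and emptying all blocks before $B_{s(p)}$, which are full in $y^k$. Since $m$ is odd, exactly the parities $\pi_1,\dots,\pi_{s(p)}$ change. Hence $\chi(y^{k+1})=0$ if $s<s(p)$, and $\chi(y^{k+1})=1$ otherwise. There are three cases.

If $i\le p$, every waiting piece equals $S_sy^k_i>y^k_i-1$. So $y_i-\chi(y)$ is the unique minimal piece. We have $y^{k+1}_i=0$ for $s<s(p)$ and $y^{k+1}_i=1$ for $s=s(p)$, so this piece vanishes at $y^{k+1}$.

If $i>p$ and $y^k_i=1$, every waiting piece is at least $S_s-2>0$. Again $y_i-\chi(y)$ is the unique minimal piece, and $y^{k+1}_i=\chi(y^{k+1})=1$.

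If $i>p$ and $y^k_i=0$, the waiting pieces take the values $-w_j(1-y^k_j)$. The numbers $w_j$ are strictly decreasing and greater than one. So the unique minimal piece is $S_sy_i-w_p(1-y_p)$. It vanishes at $y^{k+1}$, because $y^{k+1}_i=0$ and $y^{k+1}_p=1$. ∎

Next we make the operator T-monotone by a scaling and a rank-one change of variables. Put

$$D=\operatorname{diag}(\delta_{s(1)},\dots,\delta_{s(n)}),\qquad Pu=u-(\mathbf 1,u)\,\alpha,\qquad\hat f(u)=D\,g(D^{-1}Pu).$$

Since $(\mathbf 1,\alpha)\le n^{-3}$, the matrix $P$ is invertible, with

$$P^{-1}z=z+\frac{(\mathbf 1,z)}{1-(\mathbf 1,\alpha)}\,\alpha. \tag{16}$$

Each $\hat f_i$ is the minimum of the transformed pieces of $g_i$.

**Lemma 4.2** Let $J$ be any matrix whose $i$-th row is the gradient of a piece of $\hat f_i$, for each $i\in N$. Then $J\in\mathcal M(1/4,\,2\delta_{t+2})$.

**Proof** Let $i\in B_s$. In the variable $z=Pu$, a piece of $\hat f_i$ has gradient $\sigma_i(e_i+\eta)$. For the first two pieces, $\sigma_i=1$ and the nonzero entries of $\eta$ are $\pm\delta_s/\delta_{s+1}$. For a waiting piece, $\sigma_i=S_s$ and $\eta=w_j\delta_s(S_s\delta_{s(j)})^{-1}e_j$. In all cases,

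$$\|\eta\|_\infty\le2\delta_s/\delta_{s+1}=2\alpha_i/n\le\alpha_i/2.$$

In the variable $u$, the gradient is $\sigma_i(e_i-\xi^i)$, where $\xi^i=\big(\alpha_i+(\alpha,\eta)\big)\mathbf 1-\eta$. Since $|(\alpha,\eta)|\le\|\eta\|_\infty$, the $i$-th row of $J$ has the form

$$\sigma_i(e_i-\xi^i)^T,\qquad1\le\sigma_i\le S_{s(i)},\qquad0\le\xi^i\le2\alpha_i\mathbf 1. \tag{17}$$

Hence $J$ is a Z-matrix, and $\|J\|\le S_{t+1}(1+2n^{-3})\le2\delta_{t+2}$.

By (14), $\sigma_i\alpha_i^2\le n^{-3}$. Therefore

$$(Jx,x)=\sum_i\sigma_i\big(x_i^2-x_i(\xi^i,x)\big)\ge\frac12\sum_i\sigma_i\big(x_i^2-(\xi^i,x)^2\big)\ge\Big(\frac12-2n\sum_i\sigma_i\alpha_i^2\Big)\|x\|^2\ge\Big(\frac12-\frac2n\Big)\|x\|^2.$$

The last factor is at least $1/4$, since $n\ge8$. ∎

**Theorem 4.1** Let $n\ge8$ and $1\le t\le n-1$. There is an infinitely differentiable $f\in\mathcal F(n,n^{10\cdot2^t})$ with the following properties for $\phi=0$, $u^0=\phi$, $\lambda^0=f(\phi)$ and any $c>0$:

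(i) the primal-dual active set method finds $u^*$ in one iteration;

(ii) Algorithm 1 first reaches $u^*$ at step $k^*$, and

$$\|u^k-u^*\|\ge(1-n^{-4})\,\|\phi-u^*\|>0,\qquad0\le k<(m+1)^t.$$

In particular, $K(n,\kappa,\varepsilon)\ge\big(2n/(3t)\big)^t$ for $\kappa\ge n^{10\cdot2^t}$ and $0<\varepsilon\le1/2$.

**Proof** Put $x^k=P^{-1}Dy^k$. By (16), $x^k\ge Dy^k\ge0$. By Lemma 4.1, $\hat f$ is affine near each of the finitely many points $x^k$.

Let $f$ be the convolution of $\hat f$ with a smooth, even, nonnegative kernel of integral one and sufficiently small support. Then $f=\hat f$ near every $x^k$, and the components of $f$ are concave. Each $f'(u)$ is an average of matrices covered by Lemma 4.2, so it lies in $\mathcal M(1/4,2\delta_{t+2})$. Since $8\delta_{t+2}\le n^{10\cdot2^t}$, Lemma 2.1 shows that $f\in\mathcal F(n,n^{10\cdot2^t})$.

We have $x^{k^*}\ge0$ and $f(x^{k^*})=0$, so $u^*=x^{k^*}$. Since $f(0)\le0$, we have $\mathcal I_0=N$. The first iteration of the active set method therefore solves $f(u)=0$. This proves (i).

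Suppose that Algorithm 1 has $u^k=x^k$ and $\mathcal I_k=N$ for some $k<k^*$. Then $u^{k+1}$ is the unique zero of the affine map that agrees with $f$ near $x^k$. By Lemma 4.1, this zero is $x^{k+1}$. As $\lambda^{k+1}=0$ and $x^{k+1}\ge0$, we get $\mathcal I_{k+1}=N$. By induction, $u^k=x^k$ for all $k\le k^*$, and these points are distinct.

For $k<(m+1)^t$, the last block of $y^k$ is zero. Then $\|Dy^k\|_\infty\le\delta_t$, and (16) gives $\|u^k\|\le2\sqrt n\,\delta_t\le n\delta_t$. On the other hand, $\|u^*\|\ge\delta_{t+1}\ge n^5\delta_t$. This proves (ii). ∎

Each additional block multiplies the number of steps by about $n/t$ and roughly squares the condition number. This is the counterpart of the square root in Lemma 3.4, and it makes the leading exponents agree.

**Theorem 4.2** Let $n\ge8$, $\tau=\log_2\log_n\kappa\in[5,n]$ and $1/\kappa\le\varepsilon\le1/2$. Then

$$n^{\tau-5}\,\tau^{-2\tau}\le K(n,\kappa,\varepsilon)\le n^{\tau+34}\,\tau^{9\tau}.$$

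Consequently, $K(n,\kappa,\varepsilon)=n^{(1+o(1))\tau}$ if $\tau\to\infty$ and $\log\tau=o(\log n)$. In particular,

$$K(n,2^n,1/2)=n^{(1+o(1))\log_2n},\qquad n\to\infty,$$

and $K(n,\kappa,\varepsilon)$ is not bounded by any polynomial in $n$ and $\log(\kappa/\varepsilon)$.

**Proof** For the lower bound, use Theorem 4.1 with $t=\lfloor\tau\rfloor-4$. Then $10\cdot2^t\le2^\tau$, $n^t\ge n^{\tau-5}$ and $(3t/2)^t\le\tau^{2\tau}$.

For the upper bound, use Theorem 3.1 with $t=\lceil\tau\rceil+1$. Then $\kappa/\varepsilon\le\kappa^2\le n^{2^t}$ and $t\le\tau+2\le1.4\tau$. Since $\tau\ge5$, we have $243t^2\le\tau^6$, and hence $(243t^2)^t\le\tau^{9\tau}$.

The remaining statements follow by taking logarithms. For $\kappa=2^n$, one has $\tau=\log_2n-\log_2\log_2n$. ∎

**Remark 4.1** The initial pair in Theorem 4.1 is the one suggested in [6]. If the single nonlinear system in (i) is solved by Newton's method from $u^0$, the same $k^*$ linear systems arise. For example, $n=8$ and $t=2$ give $k^*=47$, while $n=100$ and $t=3$ give $k^*=78607$. The examples are very ill-conditioned, but they have short descriptions. Before smoothing, each component has at most $n+1$ affine pieces, whose coefficients are rational numbers with $O(2^t\log n)$ bits.

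## 5 The role of the assumptions

The test problem of [6] is the five-point discretization of an obstacle problem for $-\triangle u+u/(1+u)+10x+y-8$. If $u/(1+u)$ is replaced by $u$ for $u<0$, the problem is unchanged, and its operator belongs to a class of Definition 2.1. Its Jacobian is symmetric. The behavior found in Section 4 cannot occur in this case. The proof is a matrix version of Radzik's argument[8], with a determinant in place of the slope.

**Theorem 5.1** Let $f\in\mathcal F(n,\kappa)$, let $f'(u)$ be symmetric for every $u$, and let $0<\varepsilon<1$. Then, for any initial pair, Algorithm 1 satisfies (6) for all $k\ge(n+1)\big(3+2\log_2(\kappa/\varepsilon)\big)$.

**Proof** Write $\preceq$ for the positive semidefinite order. If $f$ is smooth, symmetry and concavity give

$$\partial_i\big(f'(u)x,x\big)=\big(\nabla^2f_i(u)x,x\big)\le0.$$

Hence $u\le v$ implies $f'(v)\preceq f'(u)$. By mollification, this also holds when $f$ is only continuously differentiable.

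For $k\ge2$, let $H_k$ be the principal submatrix of $J_k$ on $\mathcal I_k$. Put $\Delta_k=\det(H_k/L)\in[\kappa^{-n},1]$, where an empty determinant equals one. Passing from $u^k$ to $u^{k+1}$ does not increase this determinant. Enlarging the index set multiplies it by the determinant of a Schur complement whose eigenvalues lie in $(0,1]$. So $\Delta_k$ is nonincreasing.

Let $k$ and $k+1$ belong to the same run, and restrict all vectors to $\mathcal I_k$. Then $r^{k+1}=(H_k-\bar H)d^k$, where $\bar H$ is the mean of the reduced Jacobian along the step, and $H_{k+1}\preceq\bar H\preceq H_k$. Let $\theta\in(0,1]$ be the least eigenvalue of $H_k^{-1/2}H_{k+1}H_k^{-1/2}$. Then $\Delta_{k+1}\le\theta\Delta_k$ and $0\preceq H_k-\bar H\preceq(1-\theta)H_k$. Thus

$$E_{k+1}=(r^{k+1},H_{k+1}^{-1}r^{k+1})\le\theta^{-1}(r^{k+1},H_k^{-1}r^{k+1})\le\theta^{-1}(1-\theta)^2E_k,$$

and therefore

$$E_{k+1}\Delta_{k+1}^3\le\theta^2(1-\theta)^2E_k\Delta_k^3\le\tfrac1{16}E_k\Delta_k^3.$$

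By (11), every run is a finite interval $[a,b]$ with

$$4(b-a)\le3\log_2(\kappa/\varepsilon)+3\log_2(\Delta_a/\Delta_b).$$

The sum of $\log_2(\Delta_a/\Delta_b)$ over all runs is at most $n\log_2\kappa$. Hence there are at most $2n+1+\frac32(n+1)\log_2(\kappa/\varepsilon)$ slow indices, and the result follows. ∎

**Example 5.1** (no concavity) Let $n=1$, $\phi=0$ and

$$f(u)=u-3+2\int_0^u(1-|s-2|)^+\,ds.$$

Then (1) holds with $\mu=1$ and $L=3$, and $u^*=2$. We have $f(u)=u-3$ for $u\le1$ and $f(u)=u-1$ for $u\ge3$. From $u^0=0$ and $\lambda^0=f(0)$, Algorithm 1 produces $0,3,1,3,1,\dots$ and does not converge.

**Example 5.2** (no T-monotonicity) In Section 4, take $t=n-1$, so that $m=1$. Replace the scales in (14) by $\delta_s=n^{5(s-1)}$, $S_s=n^{5n}$ and $\alpha_i=n^{-4}$. Lemma 4.1 is unchanged. We still have $\|\eta\|_\infty\le2n^{-5}\le\alpha_i/2$, so (17) holds.

Rows of the form (17) make up a convex set. Hence all Jacobians of the smoothed operator, and all their averages, are strictly row diagonally dominant M-matrices with $\|J\|\le2n^{5n}$ and $\|J^{-1}\|\le2$. The operator is therefore concave and bi-Lipschitz, problem (2) has a unique solution, and the comparison principles in Lemmas 2.1 and 2.2 of [6] hold.

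The proof of Theorem 4.1(ii) shows that Algorithm 1 needs at least $2^{n-1}$ steps to halve the error, in line with [11–13]. For operators in $\mathcal F(n,4n^{5n})$, Theorem 4.2 allows only $n^{(1+o(1))\log_2n}$ steps. Thus the comparison principles, on which the iteration bound of [6] rests, do not yield the quasi-polynomial bound for the Newton method, which needs T-monotonicity itself.

## References

[1] Ferris M C, Pang J S. Engineering and economic applications of complementarity problems[J]. SIAM Review, 1997, 39: 669-713

[2] Harker P T, Pang J S. Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications[J]. Mathematical Programming, 1990, 48: 161-220

[3] Hintermüller M, Ito K, Kunisch K. The primal-dual active set strategy as a semismooth Newton method[J]. SIAM Journal on Optimization, 2002, 13: 865-888

[4] Bokanowski O, Maroso S, Zidani H. Some convergence results for Howard's algorithm[J]. SIAM Journal on Numerical Analysis, 2009, 47: 3001-3026

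[5] Papadopoulos I P A, Hintermüller M. Mesh-dependent iteration count growth in primal-dual active set strategies[EB/OL]. arXiv:2607.26622, 2026

[6] Li Q G, Yang H J. The primal-dual active set method for the complementarity problem[J]. Chinese Journal of Engineering Mathematics, 2011, 28(2): 272-278

[7] Ortega J M, Rheinboldt W C. Iterative Solution of Nonlinear Equations in Several Variables[M]. New York: Academic Press, 1970

[8] Radzik T. Newton's method for fractional combinatorial optimization[C]. Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science, 1992: 659-669

[9] Puterman M L, Brumelle S L. On the convergence of policy iteration in stationary dynamic programming[J]. Mathematics of Operations Research, 1979, 4: 60-69

[10] Scherrer B. Improved and generalized upper bounds on the complexity of policy iteration[J]. Mathematics of Operations Research, 2016, 41: 758-774

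[11] Fearnley J. Exponential lower bounds for policy iteration[C]. Proceedings of the 37th International Colloquium on Automata, Languages and Programming, 2010: 551-562

[12] Hollanders R, Delvenne J C, Jungers R M. The complexity of policy iteration is exponential for discounted Markov decision processes[C]. Proceedings of the 51st IEEE Conference on Decision and Control, 2012: 5997-6002

[13] Zhong H, Ye Y. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy[EB/OL]. arXiv:2609.40147, 2026

[14] Kiefer S, Luttenberger M, Esparza J. On the convergence of Newton's method for monotone systems of polynomial equations[C]. Proceedings of the 39th ACM Symposium on Theory of Computing, 2007: 217-226

[15] Friedmann O. An exponential lower bound for the parity game strategy improvement algorithm as we know it[C]. Proceedings of the 24th IEEE Symposium on Logic in Computer Science, 2009: 145-156

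[16] Klee V, Minty G J. How good is the simplex algorithm?[C]. Inequalities III. New York: Academic Press, 1972: 159-175
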